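# Isotropic Entanglement in Long Chains: A Slider Theorem for All Even Moments and All Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Slider Theorem of Movassagh and Edelman places the kurtosis of the density of states of a random spin chain between those of an isotropic and a classical approximation. We prove that in sufficiently long chains the same ordering holds for every integrable test function with convex second derivative. This includes all even moments and the averaged partition function at every temperature, whenever these are finite. The local terms are real or complex, act on nearest neighbors, and have independent Haar eigenvectors and iid or exchangeable spectra. The required length depends only on the dimension of a spin. The comparison with the classical approximation follows from a trace inequality of Kumar and Meka; the comparison with the isotropic one is new. Some restriction on the length is necessary. For four qubits the isotropic comparison can fail at high moments, and so can an inequality for alternating products proposed by Movassagh and Edelman.

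## I. Spectra of Hamiltonians Beyond Four Moments

The thermodynamics of a quantum many-body system is determined by its density of states (DOS). Low moments control the bulk of the DOS, while low temperatures probe its tails. An approximation to the DOS is therefore most useful when it can be compared with the truth in both regions.

Consider $N$ spins of dimension $d\ge2$ on a line, with $n=N-1$ bonds and Hamiltonian
$$H=\sum_{l=1}^{n}h_l=A+B .$$
Here $h_l$ acts on sites $l,l+1$, and $A$ and $B$ collect the odd and the even terms. Each of $A$ and $B$ is easy to diagonalize. Movassagh and Edelman [1] compare $H$ with two other ways of adding them: *classically*, as independent random variables, and *isotropically*, after a global Haar rotation of $B$. They show that the three sums share three moments. Their Slider Theorem, worked out for odd $N$, orders the kurtoses:
$$\gamma_2^{iso}\le\gamma_2^{q}\le\gamma_2^{c}.$$
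Their first open problem asks whether such an ordering continues in the higher moments.

Later work carried fourth-moment matching to other matrix sums [2], proved Gaussian limits for the DOS as $N\to\infty$ [3,4], and described the limit $d\to\infty$ by a mixture of classical and free independence [5,6].

The closest results are recent. Call $f\in C^2(\mathbb R)$ **4-convex** if $f''$ is convex; the associated stochastic order is studied in [9]. Heinävaara [7] proved that classical convolution dominates free convolution on functions with $f^{(4)}\ge0$. Kumar and Meka [8] proved a trace inequality for 4-convex functions of two fixed matrices. It places both the quantum and the isotropic sum below the classical one, but it does not compare them with each other. We know of no earlier result that orders these two sums in all even moments for general local terms.

We prove that ordering. For the random local terms specified below and $N\ge N_0(d)$,
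$$\int f\,d\nu^{iso}\le\int f\,d\nu^{q}\le\int f\,d\nu^{c}\tag{1}$$
for every integrable 4-convex $f$. The kurtosis inequality is the case $f(x)=x^4$.

## II. The Method

### A. Overview

It suffices to test Eq. (1) on the functions $(x-t)_+^3$. To each energy $t$ we attach a number $M$, which measures how many local terms must cooperate to reach it.

- If $M$ is bounded, the quantum sum falls short of the classical one by only an $O(n^{-1/2})$ fraction of the isotropic shortfall.
- If $M$ is large, the high-energy subspace of one summand is small. A Haar-rotated second summand is nearly scalar on that subspace. A local second summand keeps a fixed fraction of its fluctuations there.

Several tools are borrowed. Comparing characteristic functions with those of a commuting sum follows Keating, Linden and Wells [3]. Lower bounds through product bases appear in Baldwin and Swingle [10]. Exponential tilting is Cramér's method, the separation of large from small coefficients is in the spirit of Montgomery-Smith [11], and the net arguments are standard [12].

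### B. Inputs and Outputs

Fix $\beta=1$ (real) or $\beta=2$ (complex). The local terms are $h_l=U_l\Lambda_lU_l^*$. The $U_l$ are independent $\beta$-Haar matrices of size $d^2$, independent of the real diagonal matrices $\Lambda_l$. We assume that $(\Lambda_1,\dots,\Lambda_n)$ is exchangeable. Every iid law qualifies, including the Wishart, GOE and random sign examples of [1].

Let $m$ be any multiple of $d^N$, and regard $A,B$ as $m\times m$ matrices by tensoring with an identity. Let $Q$ be an independent $\beta$-Haar matrix of size $m$. We write $\hat Y=QYQ^*$, and $\tau$ for the normalized trace. The three measures are:

- $\nu^q$, the expected eigenvalue distribution of $A+B$;
- $\nu^{iso}$, the expected eigenvalue distribution of $A+\hat B$;
- $\nu^c$, the law of $\sum_l\xi_l$, where, given the spectra, the $\xi_l$ are independent uniformly chosen eigenvalues of the $h_l$.

## III. The Three Sums in Probabilistic Terms

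We use the following result.

**Theorem (Kumar and Meka [8, Theorem 9]).** *Let $X=\sum x_iu_iu_i^*$ and $Y=\sum y_jv_jv_j^*$ be spectral decompositions of Hermitian matrices. For every 4-convex $f$,*
$$\operatorname{Tr}f(X+Y)\le\sum_{i,j}|u_i^*v_j|^2f(x_i+y_j).\tag{2}$$

For fixed local spectra, every spectral projection of $B$ or $\hat B$ has scalar expectation. Hence Eq. (2) gives
$$\int f\,d\nu^q\le\int f\,d\nu^c,\qquad \int f\,d\nu^{iso}\le\int f\,d\nu^c\tag{3}$$
for every $N$ and all fixed spectra. Applying this to cubic polynomials and their negatives recovers the matching of three moments.

We now make three reductions.

First, by exchangeability we may fix the spectra, and place the odd ones on the odd bonds and the even ones on the even bonds in independent uniformly random orders. We call this placement the **arrangement**. Only $\nu^q$ depends on it, and $\nu^q$ includes the average over it.

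Second, subtracting $\tau(h_l)$ from each term translates all three measures equally. So we take the terms traceless.

Third, on a compact interval a 4-convex function is a uniform limit of cubic polynomials plus nonnegative combinations of the functions $(x-t)_+^3$. This follows by interpolating $f''$ piecewise linearly. Put
$$F^\bullet=\int(x-t)_+^3\,d\nu^\bullet,\qquad r_l=\lambda_{\max}(h_l),\qquad T=\sum_lr_l .$$
We must show that $F^{iso}\le F^q$. Since $(x-t)_+^3=(x-t)^3+(t-x)_+^3$, the case $t<0$ follows from the case $t>0$ for the terms $-h_l$. The claim is trivial if $t\ge T$, or if $A$ or $B$ vanishes. So assume $0\le t<T$ and $A,B\neq0$.

Let $\mathcal A,\mathcal B$ be the two classes of terms, and put $a=\sum_{\mathcal A}\xi_l$ and $b=\sum_{\mathcal B}\xi_l$. We may exchange the names of the classes. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line.

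### A. Classical

Tilting a variable $\zeta$ by $\sigma>0$ means reweighting its law in proportion to $e^{\sigma\zeta}$. Let $\mu_l(\sigma)$ be the tilted mean of $\xi_l$, so that $\mu_l'(\sigma)$ is its tilted variance. Tracelessness gives $\|h_l\|\le d^2r_l$, and clearly $\mathbb E\xi_l^2\ge r_l^2/d^2$. With a constant $C_1\ge1$,
$$r_l-C_1/\sigma\le\mu_l(\sigma)\le r_l,\qquad c\min(r_l,\sigma r_l^2)\le\mu_l(\sigma)\le C\min(r_l,\sigma r_l^2),\tag{4}$$
$$\mu_l'(\sigma)\le C\min(r_l,1/\sigma)^2,\qquad \mathbb Ee^{2\sigma\xi_l}\le e^{C\min(1,\sigma r_l)^2}(\mathbb Ee^{\sigma\xi_l})^2.\tag{5}$$
Indeed, for $\sigma r_l\le2$ the tilted variance is comparable to $r_l^2$. For all $\sigma$, an eigenvalue $r_l-y$ has tilted probability at most $e^{-\sigma y}$, and $\mathbb Ee^{2\sigma\xi_l}\le d^2(\mathbb Ee^{\sigma\xi_l})^2$.

For $\zeta=\sum\theta_l\xi_l$ with $0\le\theta_l\le1$, put $W_\zeta^2=\sum\theta_l^2r_l^2$. Then $\mathbb E\zeta=0$, $\mathbb E\zeta^2\ge cW_\zeta^2$ and $\mathbb E\zeta^4\le CW_\zeta^4$. If $W_\zeta>0$, the Paley–Zygmund inequality applied to $\zeta_\pm$ gives
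$$\mathbb P(\zeta>cW_\zeta)\ge c,\qquad\mathbb P(\zeta<-cW_\zeta)\ge c.\tag{6}$$
Below, $x_+^0$ denotes the indicator of $x>0$.

**Lemma 1 (Tilting).** *Let $\mu$ be the mean of $\zeta$ tilted by $\sigma$. Suppose $\omega\ge1/\sigma$ and $\omega^2\ge\sum\min(\theta_lr_l,1/\sigma)^2$. Let $y\ge0$ and $k\in\{0,3\}$.*

*(a) $\mathbb P(\zeta>\mu-C\omega)\ge e^{-\sigma(\mu+C\omega)}$.*

*(b) For every real $x$,*
$$\mathbb E(\zeta-x-y)_+^k\le e^{-\sigma[y-(\mu-x)_+-C\omega]}\,\mathbb E(\zeta-x)_+^k .$$

*(c) If $W_\zeta>0$ and $x\ge0$, then $\mathbb E(\zeta-x-y)_+^k\le Ce^{-y/W_\zeta}\,\mathbb E(\zeta-x)_+^k$.*

*Proof.* Tilt by any $\sigma'\ge\sigma$, and call the tilted mean $\mu'$. By Eq. (5) and Chebyshev's inequality, the event $|\zeta-\mu'|<C_2\omega$ has tilted probability at least $1/2$ for a suitable constant $C_2$. Undoing the tilt,
$$\mathbb P(\zeta>\mu'-C_2\omega)\ge\tfrac12e^{-\sigma'(\mu'+C_2\omega)}\,\mathbb Ee^{\sigma'\zeta}.$$
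Taking $\sigma'=\sigma$ gives (a), because $\mathbb Ee^{\sigma\zeta}\ge1$ and $\sigma\omega\ge1$.

For (b), first let $k=0$ and $x\ge\mu$. We may assume $y\ge2C_2\omega$ and $x+C_2\omega<\max\zeta$, since otherwise the claim is immediate. Choose $\sigma'$ with $\mu'=x+C_2\omega$. Markov's inequality and the last display give
$$\mathbb P(\zeta>x+y)\le e^{-\sigma'(x+y)}\mathbb Ee^{\sigma'\zeta}\le2e^{-\sigma(y-2C_2\omega)}\mathbb P(\zeta>x).$$
For $x<\mu$, apply this bound at $\mu$ and use monotonicity. Integrating three times in $x$ gives the case $k=3$.

For (c), take $\sigma=1/W_\zeta$ and $\omega=W_\zeta$ in (b). Then $\mu\le CW_\zeta$ by Eq. (4). ∎

### B. Isotropic

The measure $\nu^{iso}$ depends only on the spectra of $A$ and $B$. In the isotropic sum we therefore take both matrices to be fixed and diagonal. Write $\operatorname{Cov}(X_1,X_2)=\tau(X_1X_2)-\tau(X_1)\tau(X_2)$.

**Lemma 2.** *Let all the matrices below be diagonal before rotation, and let $P$ be a projection of rank $k\ge1$.*

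*(a) With $\gamma=\frac{\beta m^2}{(m-1)(\beta m+2)}=1+O(1/m)$,*
$$\mathbb E\tau(X_1\hat Y_1X_2\hat Y_2)=\tau(X_1X_2)\tau(Y_1Y_2)-\gamma\operatorname{Cov}(X_1,X_2)\operatorname{Cov}(Y_1,Y_2).$$

*(b) For real $Y$, we have $\|P(\hat Y-\tau Y)P\|\le C\sqrt{k/m}\,\|Y\|$ with probability at least $1-e^{-k}$.*

*(c) Let $E$ be a projection of rank $m/d^2\ge2k$, and let $0<x\le1/4$. The probability that some unit vector $v$ (real if $\beta=1$) satisfies both $\|(1-P)v\|^2\le x$ and $\|\hat Ev\|^2\le x$ is at most $(Cx)^{m/(4d^2)}$.*

*Proof.* Part (a) is the polarized form of the fourth-moment formula in [1, Section IV D].

For a fixed unit vector $v$, Lévy's inequality gives
$$\mathbb P\big(|\langle v,\hat Yv\rangle-\tau Y|>y\|Y\|\big)\le2e^{-cmy^2}.$$
The unit sphere of $\operatorname{ran}P$ has a $1/4$-net of size at most $9^{\beta k}$. A union bound over it proves (b).

For (c), take a $\sqrt x$-net of that sphere of size at most $(9/x)^{\beta k/2}$. If $v$ exists, some net point $v'$ has $\|\hat Ev'\|^2\le16x$. This squared norm has the Beta law with parameters $\beta m/(2d^2)$ and $\beta m(1-d^{-2})/2$. So each net point contributes probability at most $(Cx)^{\beta m/(2d^2)}$, and we sum over the net. ∎

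### C. Quantum

**Lemma 3 (Retained Fluctuations).** *There is $\theta=\theta(d)\in(0,1/4]$ with the following property. Fix an arrangement, a set $I$ of pairwise non-adjacent terms, and numbers $\theta_j\in[0,\theta]$ for $j\notin I$. Then, for every convex $f$,*
$$\mathbb E\tau f(H)\ge\mathbb Ef\Big(\sum_{l\in I}\xi_l+\sum_{j\notin I}\theta_j\xi_j\Big).$$

*Proof.* Form a product basis from the eigenvectors of the $h_l$, $l\in I$, and coordinate vectors on the remaining sites. By convexity, $\tau f(H)$ is at least the average of $f(\langle\psi,H\psi\rangle)$ over this basis.

Fix the label of a basis vector $\psi$. The terms in $I$ contribute the eigenvalues selected by the label. A term $j\notin I$ contributes $Y_j=\operatorname{Tr}(\varrho_jh_j)$, where $\varrho_j$ is the reduced state of $\psi$ on its two sites. Put $D_j=\|\varrho_j-d^{-2}\mathbb I\|$.

Given $(U_l)_{l\in I}$, the $Y_j$ are independent and centered, and $\mathbb E|Y_j|\ge cD_j\|h_j\|$. The last bound follows by compactness: for nonzero traceless Hermitian $X$ and $h$, the quantity $\operatorname{Tr}(XUhU^*)$ is positive when $U$ aligns their ordered eigenbases.

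A centered variable $Y$ with $\mathbb E|Y|=2y$ dominates a uniform choice from $\{-y,y\}$ in the convex order, because $\mathbb E(\pm Y-x)_+\ge(y-x)_+$ for $x\ge0$. That two-point variable in turn dominates every centered variable bounded by $y$. So we may replace each $Y_j$ by $cD_j\xi_j$.

Jensen's inequality in $(U_l)_{l\in I}$ then replaces $D_j$ by $\mathbb ED_j$. The state $\varrho_j$ is a product of two one-site states, each of which is pure or is a marginal of a Haar-random two-site vector. Hence $\mathbb ED_j\ge c$. Finally, lowering the coefficient of an independent centered summand can only decrease the expectation of $f$. ∎

## IV. Theory of the Slider in Long Chains

Define $s>0$ by
$$\sum_l\mu_l(s)=t+1/s .$$
There is a unique solution, since $\sum\mu_l(s)-1/s$ increases from $-\infty$ to $T$. From now on $\mu_l=\mu_l(s)$. Put
$$v_l=\min(1,sr_l),\qquad M_A=\sum_{\mathcal A}v_l^2,\qquad M_B=\sum_{\mathcal B}v_l^2,\qquad M=M_A+M_B.$$
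We think of $M$ as the number of active terms. Since $s\sum\mu_l\ge1$, Eq. (4) gives $M\ge c$.

### A. Few Active Terms

Let $Z_l(z)=\mathbb Ee^{z\xi_l}$ and $Z=\prod Z_l$. Convexity of $\log Z$ gives $\log Z(s)\le s\sum\mu_l$, so that
$$e^{-st}Z(s)\le e.\tag{7}$$
We use the inversion formula
$$(x-t)_+^3=\frac3\pi\int_{\mathbb R}\frac{e^{z(x-t)}}{z^4}\,dy,\qquad z=s+iy.\tag{8}$$
For Hermitian $X,V_1,\dots,V_k$, Duhamel's formula and Hölder's inequality bound the directional derivatives in the normalized Schatten norms:
$$\|\partial_{V_1}\cdots\partial_{V_k}e^{zX}\|_p\le|z|^k\|V_1\|\cdots\|V_k\|\,\|e^{sX}\|_p,\qquad p=1,2.\tag{9}$$

**Lemma 4.** $F^c-F^q\le Cn^{-1/2}M_A^{1/2}M_B\,s^{-3}$.

*Proof.* Fix an arrangement and number the terms by position. Put $X_l=h_1+\dots+h_l$. For $2\le l\le n$ and $\alpha,\alpha'\in[0,1]$, define
$$g_l(\alpha,\alpha')=\mathbb E\tau e^{z(X_{l-2}+\alpha h_{l-1}+\alpha'h_l)}-Z_l(\alpha'z)\,\mathbb E\tau e^{z(X_{l-2}+\alpha h_{l-1})}.$$
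This vanishes at $\alpha'=0$. It also vanishes at $\alpha=0$, because $X_{l-2}$ and $h_l$ act on disjoint sites. Independence and $\mathbb Eh_{l-1}=\mathbb Eh_l=0$ give $\partial_\alpha g_l(0,\alpha')=\partial_{\alpha'}g_l(\alpha,0)=0$.

By Eqs. (9) and (3), and since $Z_k(\alpha s)\le Z_k(s)$, we have for $i,j\in\{0,2\}$
$$|\partial_\alpha^i\partial_{\alpha'}^jg_l|\le C(|z|r_{l-1})^i(|z|r_l)^j\prod_{k\le l}Z_k(s).$$
By Taylor's formula, each of these four bounds also holds for $|g_l(1,1)|$. The difference $\mathbb E\tau e^{zH}-Z(z)$ telescopes to $\sum_lg_l(1,1)\prod_{k>l}Z_k(z)$. Therefore
$$|\mathbb E\tau e^{zH}-Z(z)|\le CZ(s)\sum_{l\sim j}\min(1,|z|r_l)^2\min(1,|z|r_j)^2,$$
where the sum runs over adjacent $l\in\mathcal A$ and $j\in\mathcal B$.

Now $\min(1,|z|r_j)\le v_j|z|/s$, and
$$\int\min(1,|z|r_l)^2|z|^{-2}\,dy\le\min(\pi/s,\,4r_l)\le4v_l/s.$$
By Eqs. (7) and (8), the shortfall for this arrangement is at most $Cs^{-3}\sum_{l\sim j}v_lv_j^2$. The average of this sum over arrangements is at most $Cn^{-1}M_B\sum_{\mathcal A}v_l$. The Cauchy–Schwarz inequality finishes the proof. ∎

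**Lemma 5.** *If $M\le M_0$ and $M_A\ge M_B$, then $F^c-F^{iso}\ge c(d,M_0)\,M_B\,s^{-3}$.*

*Proof.* In this proof constants may also depend on $M_0$. Let $\mu_A,\mu_B$ be the means of $a,b$ tilted by $s$. Since $\mu_A+\mu_B=t+1/s$, we can write $t=x_*+y_*$ with
$$0\le x_*\le\big(\mu_A-\tfrac1{2s}\big)_+,\qquad0\le y_*\le\big(\mu_B-\tfrac1{2s}\big)_+ .$$
Put $w_A=c_1\sqrt{M_A}/s$ and $w_B=c_1\sqrt{M_B}/s$. For a small enough constant $c_1$, and for both signs,
$$\mathbb P\big(\pm(a-x_*)\ge w_A\big)\ge c,\qquad\mathbb P\big(\pm(b-y_*)\ge w_B\big)\ge c.\tag{10}$$
We check this for $a$. Eq. (6) gives the lower tail, and also the upper tail if $x_*=0$. If $x_*>0$, Cantelli's inequality and Eq. (5) show that $a>\mu_A-1/(4s)$ has tilted probability at least $c$. The density of the tilted law has bounded second moment by Eq. (5), so the untilted probability is also at least $c$.

Let $f(x)=(x-t)_+^3$, and let $E$ be the spectral projection of $B$ onto $(y_*,\infty)$. We apply Eq. (2) to the splitting
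$$A+\hat B=(A+\eta\hat E)+(\hat B-\eta\hat E).$$
This gives $F^{iso}\le\Phi(\eta)$ for every $\eta$, where
$$\Phi(\eta)=\frac3\pi\int\mathbb E\tau\big(e^{z(A+\eta\hat E)}e^{z(\hat B-\eta\hat E)}\big)\frac{e^{-zt}}{z^4}\,dy,\qquad\Phi(0)=F^c .$$
For $0\le\eta\le1/s$, Eqs. (9), (5) and (7) give
$$|\Phi''(\eta)|\le Cs^{-1}e^{-st}\|e^{sA}\|_2\|e^{sB}\|_2\le C/s.$$

By Lemma 2(a), the derivative of the expected trace at $\eta=0$ is
$$-\gamma z\operatorname{Cov}(E,e^{zB})\int_0^1\operatorname{Cov}(e^{\alpha zA},e^{(1-\alpha)zA})\,d\alpha .$$
Let $a',b'$ be independent copies of $a,b$. Inverting the transform,
$$\Phi'(0)=-\gamma\,\mathbb E\big[(D(b)-D(b'))\,1_{b>y_*\ge b'}\big],$$
where
$$D(y)=\mathbb E\Big[f'(a+y)-\int_0^1f'(\alpha a+(1-\alpha)a'+y)\,d\alpha\Big].$$
Differentiate $D$ and symmetrize in $a,a'$. With $X=(a+y-t)_+$, $X'=(t-y-a')_+$ and the convention $0/0=0$, we obtain
$$D'(y)=6\,\mathbb E\frac{XX'}{X+X'}\ge3\,\mathbb E\min(X,X')\ge0.$$

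By Eq. (10), $D'(y)\ge cw_A\ge c/s$ whenever $|y-y_*|\le w_B/2$. Using Eq. (10) for $b$ and $b'$, we conclude that $\Phi'(0)\le-cw_B/s$. Taking $\eta$ to be a small constant times $w_B$ gives $\Phi(\eta)\le F^c-cw_B^2/s$. ∎

### B. Many Active Terms

**Lemma 6.** *There are $M_0$ and $n_0$, depending only on $d$, such that $F^{iso}\le F^q$ whenever $M>M_0$ and $n\ge n_0$.*

*Proof.* We choose $\delta$ small, then $K$ large, then $M_0$ large, and finally $n_0$ large. The constants $c,C$ do not depend on these choices. Put $\omega=\sqrt M/s$. Lemma 1 applies with $(s,\omega)$ and with $(s/2,2\omega)$.

**Step 1: cutting the largest terms down to size.** For $\rho>0$ let
$$u(\rho)=t-\sum_l(r_l-\rho)_+,\qquad W(\rho)^2=\sum_l\min(r_l,\rho)^2 .$$
At $\rho_0=2C_1/s$, Eq. (4) gives $\mu_l-(r_l-\rho_0)_+\ge cv_l^2/s$ for every $l$. So $u(\rho_0)\ge cM/s$, while $W(\rho_0)\le C\omega$. Hence $u(\rho_0)\ge KW(\rho_0)$.

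Let $\rho\in[\rho_0,\infty]$ be the largest value with $u(\rho)\ge KW(\rho)$, and write $u=u(\rho)$ and $W=W(\rho)$. Then
$$W\le u/K,\qquad su\ge cM,\qquad\omega\le Cu/\sqrt M.\tag{11}$$
Call the terms of $G=\{l:r_l>\rho\}$ **giants**, and split $G$ into $G_A$ and $G_B$ by class. If $G\ne\emptyset$, maximality gives $u=KW$. It also shows that the right derivative of $u-KW$, which is $|G|(1-K\rho/W)$, is nonpositive. Since $|G|\rho^2\le W^2$, we get
$$|G|\le K^2,\qquad u/K^2\le\rho\le u/K\qquad\text{if }G\neq\emptyset.\tag{12}$$
If $G=\emptyset$, expressions such as $\rho|G_A|$ mean zero.

Multiply each giant by $\rho/r_l$, and leave the other terms unchanged. Bars denote the resulting objects, such as $\bar r_l,\bar B,\bar a,\bar b$. Note that $h_l\le\bar h_l+(r_l-\rho)_+$. Let $a^\circ,b^\circ$ be the sums $a,b$ with the giants omitted. Define
$$L_A=\rho|G_A|+\sum_{\mathcal A\setminus G}\mu_l,$$
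and define $L_B$ likewise. Then $L_A+L_B-u=1/s+\sum_G(r_l-\mu_l)$, which lies in $[0,\omega]$ by Eqs. (4) and (12).

**Name the classes so that $L_A\ge L_B$.** Thus $L_A\ge u/2$. Put
$$t'=t-\sum_{G_B}(r_l-\rho),\qquad w=W_{\bar b}\le u/K,\qquad\eta=\min(1,w/\omega)^2 .$$

Call an arrangement **good** if the sum of $\bar r_l$ over all neighbors of giants is at most $\rho/4$. If there are no giants, every arrangement is good. Otherwise the expectation of that sum is at most $C|G|W/\sqrt n\le CK^3\rho/\sqrt n$. So at least half of the arrangements are good. In a good arrangement no two giants are adjacent.

**Step 2: the tail of $\bar b$ is negligible.** Let $\ell$ be $\rho|G_A|$ plus the mean of $\theta a^\circ$ tilted by $s/2$. By Eq. (4), $c_2u\le\ell\le L_A$ for some $c_2=c_2(d)\le1$. Set $\epsilon=c_2/16$. This number depends only on $d$, so later constants may depend on it. Lemma 1(a) gives
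$$\mathbb P\big(\theta a^\circ+\rho|G_A|>\ell-C\omega\big)\ge e^{-s\ell/2-Cs\omega}.$$

In a good arrangement, apply Lemma 3 with $I$ consisting of $G_A$ and all terms of $\mathcal B$ not adjacent to $G_A$. Give coefficient $\theta$ to the remaining terms of $\mathcal A$, and $0$ to the remaining terms of $\mathcal B$. Restrict to the event that every giant takes its top value, which has probability at least $d^{-2K^2}$. The omitted terms of $\mathcal B$ contribute at most $\epsilon u$ to $\bar b$, and its giants contribute at most $\rho|G_B|$. Hence
$$F^q\ge\tfrac12d^{-2K^2}\,\mathbb E\big(\bar b+\theta a^\circ+\rho|G_A|-(1+\epsilon)u\big)_+^3\ge\tfrac12d^{-2K^2}e^{-s\ell/2-Cs\omega}\,\mathbb E(\bar b-x)_+^3,$$
where $x=(1+\epsilon)u-\ell+C\omega$.

The mean of $\bar b$ tilted by $s$ is at most $L_B\le x+\omega$. Also $(1-3\epsilon)u-x\ge3\ell/4-C\omega\ge0$. Lemma 1(b) and Eq. (11) therefore give
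$$\mathbb E\big(\bar b-(1-3\epsilon)u\big)_+^3\le2d^{2K^2}e^{-s\ell/4+C\sqrt M}F^q\le e^{-cM}F^q .$$
Moving on to the level $y_1=(1-2\epsilon)u$, Lemma 1(c) gains a further factor $Ce^{-\epsilon u/w}\le C\eta^3$. Thus
$$F_2:=\mathbb E(\bar b-y_1)_+^3\le C\eta^3e^{-cM}F^q.\tag{13}$$

**Step 3: a lower bound for the quantum sum.** Let $\varphi(y)=\mathbb E(a+y-t')_+^3$. We claim that
$$\mathbb E\varphi(\theta\bar b)\le F^q.\tag{14}$$
If $G_B=\emptyset$, this is Lemma 3 with $I=\mathcal A$.

Otherwise, let $I$ consist of $G_B$ and all terms of $\mathcal A$ not adjacent to $G_B$. Restrict to good arrangements and to the top values of the terms in $G_B$. As in Step 2,
$$F^q\ge\tfrac12d^{-2K^2}\,\mathbb E(a+\theta b^\circ-x')_+^3,\qquad x'=t'-\rho|G_B|+\rho/4 .$$
Since $\theta\le1/4$, we also have
$$\mathbb E\varphi(\theta\bar b)\le\mathbb E(a+\theta b^\circ-x'-\rho/2)_+^3.$$
The mean of $a+\theta b^\circ$ tilted by $s$ is at most $\sum_{l\notin G_B}\mu_l\le x'+\omega$. By Lemma 1(b) and Eqs. (11) and (12), the shift by $\rho/2$ gains a factor $e^{-s(\rho/2-C\omega)}\le e^{-cM/K^2}$. This is less than $\frac12d^{-2K^2}$, which proves Eq. (14).

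**Step 4: compressing the isotropic sum.** Put $\kappa=(1-\epsilon)u$. Since $a\le\bar a+t'-u$, Chebyshev's inequality gives
$$\mathbb P(a>t'-\kappa)\le\mathbb P(\bar a>\epsilon u)\le C/K^2\le\delta.$$
So there is a diagonal projection $P$ of rank $\lceil\delta m\rceil$ such that $A\le t'-\kappa$ on the range of $1-P$.

Define
$$\psi(y)=\frac{\kappa y}{\kappa-y},\qquad g(y)=\psi(\min(y,y_1)),\qquad Y=\min(Q\bar BQ^*,y_1),$$
where the last minimum is taken in the functional calculus. With $S=\kappa-Y>0$,
$$0\le(S^{1/2}-\kappa S^{-1/2}P)^*(S^{1/2}-\kappa S^{-1/2}P)=\kappa(1-P)-Y+P\psi(Y)P .$$
Consequently
$$A+\hat B-t\le A+Q\bar BQ^*-t'\le P\big(A-t'+\psi(Y)\big)P+(Q\bar BQ^*-y_1)_+ .$$

Let $\Xi$ be a uniformly chosen eigenvalue of $P\psi(Y)P$ on $\operatorname{ran}P$. The law of this compression is invariant under rotations of $\operatorname{ran}P$. Eq. (2) on that space therefore gives
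$$\mathbb E\tau\big(P(A-t'+\psi(Y))P\big)_+^3\le\mathbb E\varphi(\Xi).$$
The functional $X\mapsto(\mathbb E\tau X_+^3)^{1/3}$ is monotone and subadditive, so
$$(F^{iso})^{1/3}\le(\mathbb E\varphi(\Xi))^{1/3}+F_2^{1/3}.\tag{15}$$

**Step 5: the compression has small fluctuations.** We have $|g(y)|\le|y|/\epsilon$ and $|g(y)-y|\le y^2/(\epsilon u)$. Also $\mathbb E\Xi=\mathbb Eg(\bar b)$, and Lemma 2(a) gives
$$\mathbb E\Xi^2=(\mathbb E\Xi)^2+(1-\gamma+\gamma\,\tau P)\operatorname{Var}g(\bar b).$$
Hence
$$|\mathbb E\Xi|\le Cw^2/u,\qquad\mathbb E\Xi^2\le C\delta w^2.\tag{16}$$

By Eq. (6), choose $y_2=cw$ such that $\mathbb P(\theta\bar b>y_2)\ge c$. We claim that
$$\mathbb P(\Xi>y)\le\delta\,\mathbb P(\theta\bar b>y)+e^{-\delta m}\qquad\text{for }y\ge y_2.\tag{17}$$
Let $\lambda=\delta^{-1/4}$ and $g_y=g\,1_{[-\lambda y,\lambda y]}$. Then $g\le g_y+g\,1_{(\lambda y,\infty)}$, and
$$|\mathbb Eg_y(\bar b)|\le Cw/K+Cw/\lambda\le y/2.$$
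By Lemma 2(b), outside an event of probability $e^{-\delta m}$, the compression of $g_y(Q\bar BQ^*)$ is at most $y/2+C\sqrt\delta\,\lambda y\le y$. The remaining part has rank at most $m\,\mathbb P(\bar b>\lambda y)$. Therefore
$$\mathbb P(\Xi>y)\le\delta^{-1}\mathbb P(\bar b>\lambda y)+e^{-\delta m}.$$
Lemma 1(c) gives $\mathbb P(\bar b>\lambda y)\le Ce^{-c\lambda}\,\mathbb P(\theta\bar b>y)$. For small $\delta$ we have $Ce^{-c\lambda}\le\delta^2$, which proves Eq. (17).

**Step 6: comparing the two bounds.** By Eq. (4), $\mu_l\ge(r_l-\rho)_+$ for every $l$, so $t'\ge\sum_{\mathcal A}\mu_l-1/s$. Lemma 1(b) then gives $\mathbb P(a>x+C\omega)\le\frac12\mathbb P(a>x)$ for all $x\ge t'$. Hence $\mathbb E(a-x)_+\le C\omega\,\mathbb P(a>x)$ for such $x$. Integrating in $x$ once and twice,
$$\varphi'(0)\le C\omega\,\varphi''(0),\qquad\varphi(0)\le C\omega^2\varphi''(0).\tag{18}$$

Put
$$\chi(y)=\varphi(y)-\varphi(0)-\varphi'(0)y,\qquad\Gamma=\mathbb E\chi(\theta\bar b).$$
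Then $\mathbb E\varphi(\theta\bar b)=\varphi(0)+\Gamma$. Since $\varphi''$ is nonnegative and nondecreasing on $\mathbb R$, so is $\chi(y)/y^2$. It follows that
$$\Gamma\ge c\chi(y_2)\ge cw^2\varphi''(0),\qquad\text{and hence}\qquad\Gamma\ge c\eta\,(\varphi(0)+\Gamma).\tag{19}$$

We always have $\Xi\le y_3:=\sqrt n\,w/\epsilon$. Eqs. (16)–(19) give
$$\varphi'(0)\,\mathbb E\Xi\le C\Gamma/\sqrt M,$$
$$\mathbb E[\chi(\Xi);\,\Xi\le y_2]\le\frac{\chi(y_2)}{y_2^2}\,\mathbb E\Xi^2\le C\delta\Gamma,$$
$$\mathbb E[\chi(\Xi);\,\Xi>y_2]\le\delta\Gamma+e^{-\delta m}\chi(y_3).$$
The last bound comes from Eq. (17) by integration by parts on $[y_2,y_3]$. Adding the three bounds, and using Eqs. (19) and (14),
$$\mathbb E\varphi(\Xi)\le\varphi(0)+\tfrac12\Gamma+e^{-\delta m}\chi(y_3)\le(1-c\eta)F^q+e^{-\delta m}\chi(y_3).\tag{20}$$

**Step 7: exceptional rotations and the spectral edge.** Put
$$\Delta=T-t\ge1/s,\qquad R=\max_{\mathcal B}\bar r_l,\qquad x_0=\min(1,\Delta/R).$$
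We first show that
$$F^q\ge\Delta^3(x_0/n)^{Cn}.\tag{21}$$
Take $I=\mathcal A$ if $G_B=\emptyset$, and $I=G$ otherwise. In a good arrangement the terms of $I$ are pairwise non-adjacent, and every other term has $r_l\le R$.

With probability at least $(x_0/n)^{Cn}$, every $h_l$ has a top eigenvector within $cx_0/n$ of $e_1\otimes e_1$. On this event, take the product of these eigenvectors over $l\in I$, with $e_1$ on the remaining sites. Each term of $I$ has energy $r_l$ in this state. If $c$ is small enough, each other term has energy at least $r_l-x_0R/(2n)$. So $\lambda_{\max}(H)\ge t+\Delta/2$. This eigenvalue has weight $d^{-N}$, and Eq. (21) follows.

*Suppose $\Delta\ge R/n$.* Then $\max(w,\omega)\le n^{3/2}\Delta$, and so $w^2\le\eta n^3\Delta^2$. Since $\max a-t'\le\Delta$,
$$\chi(y_3)\le3y_3^2(\Delta+y_3)\le Cn^6\eta\Delta^3\le n^{Cn}\eta F^q .$$
As $m\ge2^n$, the last term of Eq. (20) is absorbed for large $n$. Eqs. (13) and (15) now give
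$$(F^{iso})^{1/3}\le\big[(1-c\eta)^{1/3}+C\eta e^{-cM}\big](F^q)^{1/3}\le(F^q)^{1/3}.$$

*Suppose instead $\Delta<R/n$.* On the range of $1-P$,
$$\max a-A\ge\sum_{\mathcal A}\bar r_l-\epsilon u\ge L_A-\epsilon u\ge R.$$
Some term $h_j$ of $\mathcal B$ has $r_j\ge R$, and being traceless it has a negative eigenvalue. Hence $\max b-B\ge RE$ for a projection $E$ of rank $m/d^2$.

If $\lambda_{\max}(A+\hat B)>t$, a top eigenvector $v$ must therefore satisfy $\|(1-P)v\|^2+\|\hat Ev\|^2\le x_0$. Here $x_0<1/n$. For large $n$, Lemma 2(c) and Eq. (21) give
$$F^{iso}\le\Delta^3(Cx_0)^{m/(4d^2)}\le\Delta^3x_0^{m/(8d^2)}\le F^q.\qquad∎$$

### C. The Long Chain Slider Theorem and a Summary

**Theorem (The Long Chain Slider Theorem).** *For every $d\ge2$ there is $N_0(d)$ with the following property. Let $N\ge N_0(d)$ and $\beta\in\{1,2\}$, and let $m$ be a multiple of $d^N$. Let the local terms have exchangeable spectra and independent $\beta$-Haar eigenvectors, as in Section II B. Then*
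$$\int f\,d\nu^{iso}\le\int f\,d\nu^{q}\le\int f\,d\nu^{c}$$
*for every 4-convex $f$ that is integrable for the three measures. Subject to this integrability, the inequalities hold in particular for $f(x)=|x-E|^k$ with real $E$ and real $k\ge3$, and for $f(x)=e^{\sigma x}$ with real $\sigma$.*

*Proof.* The right inequality is Eq. (3). By the reductions of Section III, the left one follows once $F^{iso}\le F^q$.

Take $M_0$ from Lemma 6, which settles the case $M>M_0$. If $M\le M_0$, name the classes so that $M_A\ge M_B$. Lemmas 4 and 5 give
$$F^c-F^q\le C(d,M_0)\,n^{-1/2}\,(F^c-F^{iso}).$$
The prefactor is at most one for large $n$. No threshold depends on the spectra, on $t$, or on $m$. We may therefore integrate over the law of the spectra. ∎

Comment: Among $C^4$ functions the class cannot be enlarged. Take $h_l=x/n+\alpha k_l$, where the $k_l$ share a fixed nonzero traceless spectrum. Taylor's formula and Lemma 2(a) show that
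$$\int f\,d(\nu^c-\nu^{iso})=\text{const}\cdot\alpha^4f^{(4)}(x)+o(\alpha^4)$$
with a positive constant. So Eq. (1) for all local laws forces $f^{(4)}\ge0$. Heinävaara [7] makes the corresponding observation for free convolution.

The theorem also gives a meaning to the Slider parameter beyond the fourth moments $m_4^\bullet$. Assume that the local terms have finite fourth moments and that $D_4=m_4^c-m_4^{iso}>0$. Following [1], put
$$p=(m_4^q-m_4^{iso})/D_4,\qquad\nu^{IE}=p\,\nu^c+(1-p)\,\nu^{iso}.$$
Let $\zeta_4(\nu,\nu')=\sup\{|\int f\,d(\nu-\nu')|:\ |f^{(4)}|\le1\}$ be Zolotarev's distance.

**Corollary.** *Under these assumptions and those of the theorem,*
$$\zeta_4(\nu^{iso},\nu^q)=p\,\zeta_4(\nu^{iso},\nu^c),\qquad\zeta_4(\nu^q,\nu^c)=(1-p)\,\zeta_4(\nu^{iso},\nu^c).$$
*Moreover, for every $f\in C^4$ with bounded fourth derivative,*
$$\Big|\int f\,d(\nu^q-\nu^{IE})\Big|\le\frac{p(1-p)D_4}{24}\big(\sup f^{(4)}-\inf f^{(4)}\big).$$

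*Proof.* We use the standard link between convex orders and Zolotarev distances [13]. Let $J=[\inf f^{(4)},\sup f^{(4)}]$. Apply the theorem to $f-(\inf J)x^4/24$ and to $(\sup J)x^4/24-f$. This gives
$$\int f\,d(\nu^q-\nu^{iso})\in\frac{pD_4}{24}J,\qquad\int f\,d(\nu^c-\nu^q)\in\frac{(1-p)D_4}{24}J.$$
So all three distances are attained at $f=x^4/24$. The error bound follows from
$$\nu^q-\nu^{IE}=(1-p)(\nu^q-\nu^{iso})-p(\nu^c-\nu^q).\qquad∎$$

In summary, the DOS of a long chain lies on a shortest path from the isotropic to the classical approximation in the distance $\zeta_4$. The parameter $p$ of [1] is its exact position on that path.

## V. A Detailed Example: Projectors on Four Qubits

Movassagh and Edelman also ask whether $\mathbb E\tau(A\hat B)^k\le\mathbb E\tau(AB)^k$ for $k>2$. The following example answers this in the negative, even for positive semidefinite terms. It also shows that our theorem cannot hold for every $N$.

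**Theorem (A Short Chain Counterexample).** *Let $N=4$ and $d=\beta=2$. For every sufficiently large $k$ there is an iid law of positive semidefinite local terms with Haar eigenvectors such that*
$$\mathbb E\tau(A+B)^k<\mathbb E\tau(A+\hat B)^k\qquad\text{and}\qquad\mathbb E\tau(AB)^k<\mathbb E\tau(A\hat B)^k .$$

*Proof.* First let $h_1,h_2$ be independent Haar projections of rank two, and let $h_3=0$. Then $A$ and $B$ are projections of half rank. For two such projections with principal angles $\vartheta_i$,
$$\operatorname{Tr}(AB)^k=\sum_i\cos^{2k}\vartheta_i,\qquad\operatorname{Tr}(A+B)^k=\sum_i\big[(1+\cos\vartheta_i)^k+(1-\cos\vartheta_i)^k\big].$$
Let $\mathcal N(x)$ be the expected number of angles with $\sin^2\vartheta_i<x$, divided by the dimension.

The squared singular values of a $j\times j$ corner of a Haar unitary of size $2j$ have density proportional to $\prod_{i<i'}(x_i-x_{i'})^2$ on $[0,1]^j$ [14]. By scaling, the smallest is below $x$ with probability
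$$1-(1-x)^{j^2}.\tag{22}$$
Taking $j=m/2\ge8$ gives $\mathcal N^{iso}(x)\ge(4-o(1))x$ as $x\to0$.

In the quantum case we may work on three qubits. Write a Haar isometry onto $\operatorname{ran}h_1$ as $v\mapsto\sum_iX_iv\otimes e_i$. Write a Haar co-isometry with kernel $\operatorname{ran}h_2$ as $e_i\otimes v\mapsto Y_iv$. The numbers $\sin\vartheta_i$ are the singular values of
$$S=X_1\otimes Y_1+X_2\otimes Y_2.$$
Almost surely $X_1^{-1}X_2$ has distinct eigenvalues. Hence $X_i=L\operatorname{diag}(\alpha_i^1,\alpha_i^2)L'$, with $L,L'$ invertible and $\alpha^1,\alpha^2$ linearly independent unit vectors in $\mathbb C^2$. Factor the $Y_i$ in the same way, with vectors $\tilde\alpha^1,\tilde\alpha^2$. Then, for rank-one matrices $E_j,\tilde E_{j'}$ and the bilinear dot product,
$$X_1^{-1}=\sum_j\frac{E_j}{\alpha_1^j},\qquad S^{-1}=\sum_{j,j'}\frac{E_j\otimes\tilde E_{j'}}{\alpha^j\cdot\tilde\alpha^{j'}} .$$

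Rotate the middle qubit of the first isometry by an independent Haar matrix $U$ of size two. This preserves its law, sends $\alpha^j$ to $U\alpha^j$, and leaves $E_j$ unchanged. Given everything but $U$, the squared modulus of each denominator is uniform on $[0,1]$.

Two denominators of $S^{-1}$ can vanish for the same $U$ only if $|\langle\alpha^1,\alpha^2\rangle|=|\langle\tilde\alpha^1,\tilde\alpha^2\rangle|$. This has probability zero, since the two sides are independent and have no atoms. So at most one rank-one term is large at a time. The conditional expected number of angles with $\sin^2\vartheta_i<x$ is therefore asymptotic to $x\Sigma$, where
$$\Sigma=\sum_{j,j'}\|E_j\|^2\|\tilde E_{j'}\|^2.$$
By a union bound, it never exceeds $64x\Sigma$.

The same reasoning applies to $X_1^{-1}$. Together with Eq. (22) for $j=2$ and Fatou's lemma, it gives $\mathbb E\sum_j\|E_j\|^2\le4$, and likewise for the $\tilde E_{j'}$. So $\mathbb E\Sigma\le16$. Dominated convergence and division by the dimension $8$ give $\mathcal N^q(x)\le(2+o(1))x$.

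Now let $k\to\infty$ and integrate by parts in the two trace formulas. In the quantum case the normalized expectations are at most $(2+o(1))/k$ and $(8+o(1))2^k/k$. In the isotropic case they are at least $(4-o(1))/k$ and $(16-o(1))2^k/k$. Both strict inequalities therefore hold for large $k$.

Fix such a $k$. Let each of the three terms, independently, be a Haar projection of rank two with probability $\epsilon$, and zero otherwise. The quantum and isotropic values agree when $A=0$ or $B=0$. The two configurations with exactly two adjacent nonzero terms make the quantum value smaller by an amount of order $\epsilon^2$. The configuration with three nonzero terms contributes $O(\epsilon^3)$. A small $\epsilon$ completes the proof. ∎

Comment: Before the last paragraph, the argument works for every $N\ge4$, with $h_l=0$ for $l\ge3$. So exchangeability cannot simply be dropped from the Long Chain Slider Theorem.

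## VI. Open Problems

1. Our $N_0(d)$ is very large, and we have not optimized it. For shorter chains our theorem does not replace the kurtosis inequality of [1]. Can $N_0$ be taken independent of $d$? Does Eq. (1) hold for all odd $N$ when $m=d^N$?
2. The inequality for the alternating products $(AB)^k$ may still hold for positive semidefinite iid terms in long chains. Our theorem concerns functions of $A+B$ and does not decide this.
3. Lattices in higher dimensions split into more than two commuting layers. It would be of interest to prove Eq. (1) when each layer receives its own Haar rotation.

## References

[1] R. Movassagh and A. Edelman, *Isotropic Entanglement*, arXiv:1012.5039; see also arXiv:1108.5712.

[2] R. Movassagh and A. Edelman, *Eigenvalue approximation of sums of Hermitian matrices from eigenvector localization/delocalization*, arXiv:1710.09400.

[3] J. P. Keating, N. Linden and H. J. Wells, *Random matrices and quantum spin chains*, arXiv:1403.1114.

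[4] L. Erdős and D. Schröder, *Phase transition in the density of states of quantum spin glasses*, arXiv:1407.1552.

[5] S. C. Morampudi and C. R. Laumann, *Many-body systems with random spatially local interactions*, arXiv:1808.08674.

[6] K. Pollock, J. D. Kroth, N. Pagliaroli, T. Iadecola and J. Riddell, *Energy dynamics in a class of local random matrix Hamiltonians*, arXiv:2502.05045.

[7] O. Heinävaara, *Convolution comparison measures*, arXiv:2602.10373.

[8] R. Kumar and R. Meka, *A non-commutative binomial theorem, extensions, and applications*, arXiv:2611.33774.

[9] M. Denuit, C. Lefèvre and M. Shaked, *The s-convex orders among real random variables, with applications*, Math. Inequal. Appl. 1 (1998).

[10] C. L. Baldwin and B. Swingle, *Quenched vs annealed: glassiness from SK to SYK*, arXiv:1911.11865.

[11] S. J. Montgomery-Smith, *The distribution of Rademacher sums*, Proc. Amer. Math. Soc. 109 (1990).

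[12] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).

[13] M. V. Boutsikas and E. Vaggelatou, *On the distance between convex-ordered random variables, with applications*, Adv. Appl. Probab. 34 (2002).

[14] B. Collins, *Product of random projections, Jacobi ensembles and universality problems arising from free probability*, Probab. Theory Related Fields 133 (2005).
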